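# Dynamic Rating Systems on Prearranged Calendars, and Exponential Tails

Claude

*Autonomous unpublished manuscript*

Abstract — **We study the Elo-type rating system with constant step $h$ in an $N$-player league. The calendar of games is arbitrary but fixed in advance, and results are independent and follow the system's own win probability function wp. Smith claimed in 1994, without a rigorous proof, that the total squared rating error eventually falls below $\kappa N\sqrt h$, with $\kappa$ independent of the players' strengths. For $N\ge3$ we prove that the expected squared error has a bound independent of strengths and calendar if and only if wp obeys a two-sided exponential tail condition. The normal distribution function fails this test. Under Smith's hypotheses the bound is $O(N^3h)$. If $\log\mathrm{wp}'$ is also Lipschitz, as it is for the logistic function, the worst case has exact order $Nh+N^3h^2$ for small $h$. The upper bounds hold at all times if the ratings start out correct. They hold in the limit for any initial ratings with the correct sum, provided the calendar is connected and $h<2/\sup\mathrm{wp}'$.** *Keywords* — Rating systems, Elo, pairwise comparison, noise, maximum principle.

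**Contents**

1. Introduction
2. The League and its Worst-Case Error
3. A Maximum Principle for Exponential Moments
4. The Tails of wp Decide Whether There Is a Bound
5. Initial Ratings Are Forgotten
6. The Size of the Noise
7. Conclusions: What Becomes of the Convergence Claim
8. References

## 1 Introduction

A chess federation using Elo's method [Elo78] moves a few rating points from the loser to the winner of each game. It has little control over who meets whom. Some pairs play weekly and others never, and the membership runs from beginners to grandmasters. One would therefore like a guarantee of accuracy that depends neither on the calendar nor on the spread of ability.

### 1.1 *Smith's convergence claim*

Such a guarantee was proposed in [Smit94] as Claim 10, the "fundamental convergence claim for dynamic rating systems." Let $S_i$ be the true strengths and $R_i$ the ratings, with equal sums, and let the step $h$ be less than $2/\max\mathrm{wp}'$. The claim is that, after enough independent games forming a sufficiently well connected multigraph, almost surely

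$$\sum_{i=1}^N(R_i-S_i)^2<\kappa N\sqrt h,\qquad \kappa=\max_x\frac{\mathrm{wp}(x)\,\mathrm{wp}(-x)}{\sqrt{\mathrm{wp}'(x)}}. \tag{1}$$

Smith states that he has no rigorous proof. The words "almost surely" must be given up: between two equal players, winning streaks of every length keep recurring, so the error is unbounded along almost every history. We ask instead about the expected error and its tail probabilities. We keep the two strong features of the claim, which are that the calendar is arbitrary and that the constant depends on wp alone.

### 1.2 *Earlier work*

For uniformly random pairings, Aldous [Aldo17] proved convergence to a unique stationary law. Cortez and Tossounian [CoTo24] proved exponential convergence, and a mean absolute error $O(\sqrt h)$ per player with a constant depending on $\max|S_i|$.

Olesker-Taylor and Zanetti [OlZa24] allow independent, identically distributed pairings with spectral gap $\lambda$. They take wp logistic and project the ratings after each game into a box $[-M,M]^N$ containing $S$. Their bound on the stationary total squared error is $O(e^{4M}h/\lambda)$. More recent papers treat changing environments through a contraction estimate [Zane26], and pairings that depend on the current ratings [Vari26].

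The bounds of [CoTo24] and [OlZa24] deteriorate as the strengths spread out, and they require randomly drawn pairings. Ours need no bound on the strengths, no spectral gap and no projection. For well mixed pairings and bounded strengths, their dependence on $N$ is better than ours. We show that, in the worst case, ours cannot be improved for the logistic function and its relatives.

Several tools are borrowed. Exponential drift inequalities are standard [Haje82]. Indexing moments by integer configurations is suggested by duality for particle systems [KMP82]. Running two rating lists on the same results is the coupling used in [Aldo17], [OlZa24] and [CoTo24]. The sorting argument of §5 comes from the theory of consensus [HeTs13]. The bias of stationary ratings, which drives the lower bound in §6.2, is a known phenomenon; see [CoTo24].

### 1.3 *Plan of the paper*

§2 defines the worst-case expected squared error $W(N,h)$. §3 proves our main tool, which turns an inequality about one game into a bound for every calendar.

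§4 determines exactly which functions wp have $W(N,h)<\infty$ when $N\ge3$ (Theorem 3). Tails that are too heavy fail, and so do tails that are too light. §5 passes to arbitrary initial ratings (Theorem 4).

§6 finds the order of $W(N,h)$ for small $h$ and "regular" wp, with the sharp constant when $N^2h\to0$ (Theorem 6). §7 states the corrected form of Smith's claim (Theorem 7).

## 2 The League and its Worst-Case Error

### 2.1 *Calendars and updates*

Throughout, $\mathrm{wp}:\mathbf R\to(0,1)$ is continuously differentiable, with

$$\mathrm{wp}'>0,\qquad \mathrm{wp}(x)+\mathrm{wp}(-x)=1,\qquad \mathrm{wp}(+\infty)=1 .$$

There are $N\ge2$ players with fixed strengths $S_1,\dots,S_N$. A *calendar* is a deterministic sequence of pairs of distinct players. A calendar drawn at random before play begins is covered by conditioning on it. Pairings that react to results are not covered.

When $i$ meets $j$, let $Y=1$ if $i$ wins and $Y=0$ otherwise. Results are independent, and $\mathbf EY=\mathrm{wp}(S_i-S_j)$. The update is

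$$R_i\leftarrow R_i+\tfrac h2\,[Y-\mathrm{wp}(R_i-R_j)], \tag{2}$$

with the opposite change to $R_j$. This is the system of [Smit94, §6] with constant $h>0$. It is symmetric in $i$ and $j$.

Let $X(t)=R(t)-S$ be the error after $t$ games, and let $|\cdot|$ be the Euclidean norm. We always assume $\sum_iX_i(0)=0$, and this sum is conserved. Define

$$W(N,h)=\sup\ \mathbf E|X(t)|^2\qquad\text{with }X(0)=0, \tag{3}$$

where the supremum is over all strengths, all calendars and all $t$.

### 2.2 *Conditions on wp*

Write $\sigma(x)=1/(1+e^{-x})$ for the logistic function and $\ell(x)=\log[\mathrm{wp}(x)/\mathrm{wp}(-x)]$ for the log-odds, so that $\mathrm{wp}=\sigma\circ\ell$.

**Definition.** wp has *coarse exponential tails* if there are $a,b>0$ and $c\ge0$ with

$$ay-c\ \le\ \ell(x+y)-\ell(x)\ \le\ by+c\qquad\text{for all }x\in\mathbf R,\ y\ge0. \tag{4}$$

By *Smith's hypotheses* we mean that wp is concave on $x>0$, and that $\mathrm{wp}(x)e^{-Qx}$ has a finite positive limit as $x\to-\infty$ for some $Q>0$. They imply (EQ 4) with $c=0$. Indeed, for $x\le-1$ convexity gives

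$$\mathrm{wp}(x)-\mathrm{wp}(x-1)\le \mathrm{wp}'(x)\le \mathrm{wp}(x+1)-\mathrm{wp}(x),$$

so the even, positive, continuous function $\ell'$ lies between two positive constants.

**Definition.** wp is *regular* if $\log\mathrm{wp}'$ is Lipschitz and

$$v=\sup_x\frac{\mathrm{wp}(x)\,\mathrm{wp}(-x)}{\mathrm{wp}'(x)}<\infty. \tag{5}$$

If $L_0$ is the Lipschitz constant, integration gives $\mathrm{wp}(\pm x)\ge \mathrm{wp}'(x)/L_0$. Hence $\mathrm{wp}'\le L_0/2$ and $1/v\le\ell'\le2L_0$, and again (EQ 4) holds with $c=0$.

The logistic function $\sigma(Qx)$ is regular, with $v=1/Q$. So is the function of Smith's "timesharing" model. So is every wp as in §2.1 that is rational in $e^{Qx}$, which is the form produced by his finite Markov games.

## 3 A Maximum Principle for Exponential Moments

Consider a game between $i$ and $j$, and put

$$s=S_i-S_j,\qquad d=X_i-X_j,\qquad p=\mathrm{wp}(s),\qquad q=1-p.$$

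Given the past, the expected value of $\exp(u[Y-\mathrm{wp}(s+d)])$ is

$$G_{s,u}(d)=(q+pe^u)\,e^{-u\,\mathrm{wp}(s+d)}. \tag{6}$$

A lopsided game carries almost no information, so no contraction rate can hold uniformly in $s$. The next lemma does not need one, since the number $r$ in its hypothesis may be arbitrarily small.

**Lemma 1.** *Let $L>0$ and $K\ge1$, and let $m\ge1$ be an integer. Suppose that for every real $s$ and every $n\in\{1,\dots,m\}$ there is $r\in[0,1]$ such that*

$$G_{s,nLh}(d)\le 1-r+rK^ne^{-Ld}\qquad\text{for all real }d. \tag{7}$$

*If $X(0)=0$, then for all strengths, calendars, times $t$ and players $i$,*

$$\mathbf E\exp(\pm2Lm\,X_i(t))\le K^{(N-1)(m+m^2/N)}. \tag{8}$$

**Proof.** For $k\in\{0,\dots,m\}^N$ define

$$M_t(k)=\mathbf E\,e^{2L\langle k,X(t)\rangle},\qquad 
\Psi(k)=\sum_{i<j}|k_i-k_j|+\sum_ik_i^2-\frac1N\Big(\sum_ik_i\Big)^2 .$$

We prove by induction on $t$ that

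$$M_t(k)\le K^{\Psi(k)}\qquad\text{for every such }k. \tag{9}$$

This holds at $t=0$, because $\Psi\ge0$.

Let the next game be between $i$ and $j$. Fix $k$, and name the two players so that $n=k_i-k_j\ge0$. If $n=0$, then $M_{t+1}(k)=M_t(k)$. Otherwise let $k^-$ be $k$ with $k_i$ lowered by one, and let $k^+$ be $k$ with $k_j$ raised by one. Both lie in $\{0,\dots,m\}^N$.

The game adds $nLh[Y-\mathrm{wp}(s+d)]$ to $2L\langle k,X\rangle$. The pair is not random, so neither is $r$. By (EQ 7) and the Cauchy–Schwarz inequality,

$$\begin{aligned}M_{t+1}(k)&\le(1-r)M_t(k)+rK^n\,\mathbf E\,e^{2L\langle k,X(t)\rangle-LX_i(t)+LX_j(t)}\\ &\le(1-r)M_t(k)+rK^n\sqrt{M_t(k^-)M_t(k^+)}.\end{aligned}$$

So it suffices to show that

$$\Psi(k^-)+\Psi(k^+)-2\Psi(k)\le-2n. \tag{10}$$

We add up the contributions to the left side.

- The term $|k_i-k_j|$ contributes $-2$.
- Let $y$ be the coordinate of a third player. Lowering $k_i$ changes $|k_i-y|$ by $+1$ if $y\ge k_i$, and by $-1$ otherwise. Raising $k_j$ changes $|k_j-y|$ by $+1$ if $y\le k_j$, and by $-1$ otherwise. Since $k_i>k_j$, these are not both $+1$, so the contribution is at most $0$.
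- The sum of squares contributes $(1-2k_i)+(1+2k_j)=-2(n-1)$.
- The last term of $\Psi$ contributes $-2/N$.

This proves (EQ 10), and with it (EQ 9).

For the plus sign in (EQ 8), take $k_i=m$ and all other coordinates $0$. For the minus sign, take $k_i=0$ and all other coordinates $m$, and use $\sum_jX_j=0$. In both cases $\Psi(k)=(N-1)(m+m^2/N)$. □

To verify (EQ 7) we will use the identity

$$\log(q+pe^u)=\int_0^u\sigma(\alpha+z)\,dz,\qquad \alpha=\ell(s). \tag{11}$$

## 4 The Tails of wp Decide Whether There Is a Bound

In this section $h$ is any positive number.

### 4.1 *Exponential tails suffice*

**Lemma 2.** *Assume (EQ 4). Put*

$$L=b+\sqrt{b/h},\qquad u=Lh,\qquad D=\frac{2u+c}{a},\qquad K=3e^{4u+c(1+1/u)+LD}.$$

*Then the hypothesis of Lemma 1 holds with $m=1$.*

**Proof.** Write $G=G_{s,u}$. The choice of $L$ ensures $L\ge b(1+1/u)$. By (EQ 11),

$$\log G(d)\le u\,[\sigma(\alpha+u)-\sigma(\ell(s+d))]\le u. \tag{12}$$

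Since $|(\log\sigma')'|\le1$, we also have $pq\,e^{-|z|}\le\sigma'(\alpha+z)\le pq\,e^{|z|}$. Take $r=\frac12u^2e^{-2u}pq$, which is less than $\frac12$.

If $d\ge D$, then $\ell(s+d)\ge\alpha+2u$. So (EQ 12) gives $G(d)\le e^{-2r}\le1-r$.

If $d<D$, put $y=\max(-d,0)$ and $w=c+by$. Then $\ell(s+d)\ge\alpha-w$, so

$$\log G(d)\le u(u+w)\,pq\,e^{u+w}\le u^2pq\,e^{u}e^{w(1+1/u)}.$$

Because $\log G\le u$, we have $G-1\le e^u\max(\log G,0)$. Therefore

$$G(d)-1+r\le 3r\,e^{4u+c(1+1/u)}e^{Ly}\le rKe^{-Ld},$$

where the last step uses $y\le D-d$. □

Lemma 1 now gives $\mathbf E\cosh(2LX_i)\le K^N$. The function $z\mapsto\cosh\sqrt z$ is convex, so Jensen's inequality yields $2L(\mathbf EX_i^2)^{1/2}\le N\log K+\log2$. Since $K\ge3$,

$$W(N,h)\le N^3\Big(\frac{\log K}{L}\Big)^2. \tag{13}$$

If $c=0$ and $h\le2/\sup\mathrm{wp}'$, then $\log K=\log3+4Lh+2L^2h/a$ is bounded in terms of wp, while $L^{-2}\le h/b$. In that case $W(N,h)=O(N^3h)$.

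### 4.2 *Heavy tails: two players drift apart*

Suppose no $a>0$ and $c\ge0$ satisfy the left inequality of (EQ 4). Then $\inf_x[\ell(x+D)-\ell(x)]=0$ for every $D>0$, since a positive infimum could be summed over consecutive intervals. So for any $D>1$ and $\epsilon\in(0,1]$ there is an $s$ with $|\ell(s+d)-\ell(s)|\le\epsilon$ for $|d|\le D$. It follows that

$$|\mathrm{wp}(s+d)-p|\le2\epsilon pq\qquad(|d|\le D). \tag{14}$$

Fix $n\ge1$, and take $\epsilon$ so small that $2\epsilon h(n+1)\le1$. Let two players whose strengths differ by $s$ play $T=\lceil n/(pq)\rceil$ games. Let $d_t$ be the difference of their errors, and let $Z_t$ be the sum of $h(Y-p)$ over the first $t$ games. Then

$$h^2n\le\mathbf EZ_T^2\le h^2(n+1),\qquad \mathbf EZ_T^4\le4h^4(n+1)^2 .$$

Let $A$ be the event that $\max_{t\le T}|Z_t|\le D-1$. On $A$, induction with (EQ 14) gives $|d_t-Z_t|\le2\epsilon h\,pq\,t\le1$ for all $t\le T$. By Kolmogorov's inequality, $A$ fails with probability at most $h^2(n+1)/(D-1)^2$.

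If $D$ is large enough in terms of $n$ and $h$, the fourth moment bound and Cauchy–Schwarz give $\mathbf E[Z_T^2;A]\ge h^2n/2$. Hence $(\mathbf Ed_T^2)^{1/2}\ge h\sqrt{n/2}-1$. Since $n$ was arbitrary, $W(2,h)=\infty$.

### 4.3 *Light tails: a strong player collects the others' luck*

With light tails, a series of games against a far stronger opponent acts as a one-way valve. An overrated weak player gives up his surplus long before an upset becomes likely, while an underrated one gets nothing back. Two weak players can keep producing such surpluses by playing each other.

Suppose no $b$ and $c$ satisfy the right inequality of (EQ 4). Then $\ell(x+1)-\ell(x)$ is unbounded. Since $\ell$ is odd and continuous, there is a sequence $s\to-\infty$ along which

$$\mathrm{wp}(s+1)/\mathrm{wp}(s)\to\infty. \tag{15}$$

Assume for a contradiction that $W(3,h)<\infty$, and put $H=\sqrt{2W(3,h)}$. Take $S_1=S_2=0$ and $S_3=-s$, and set

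$$n=\Big\lceil\frac{2(2H+3)}{h\,\mathrm{wp}(-3H-6)}\Big\rceil,\qquad T=\Big\lceil\frac{2H+nh}{h\,\mathrm{wp}(s+1)}\Big\rceil .$$

The calendar repeats a round consisting of $n$ games between players 1 and 2, followed by $T$ games between players 1 and 3. The number $n$ does not depend on $s$. With $p=\mathrm{wp}(s)$, (EQ 15) gives $Tp\to0$.

By Markov's inequality, each round begins with $|X|\le H$ with probability at least $\frac12$. Suppose that it does, that player 1 wins the first $n$ games, and that player 3 wins the remaining $T$.

In the first part of the round, as long as $X_1<H+3$ we have $X_1-X_2=2X_1+X_3\le3H+6$. Each win then raises $X_1$ by at least $\frac h2\mathrm{wp}(-3H-6)$. So this part ends with $X_1\ge H+3$, and with

$$3\le X_1-X_3\le2H+nh .$$

In the second part, $X_1-X_3$ falls in every game. While it is at least 1, it falls by at least $h\,\mathrm{wp}(s+1)$ per game. So it ends at 1 or below, and $X_3$ has gained at least 1.

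Whatever happens in a round, $X_3$ falls only when player 3 loses, and then by at most $h/2$. The expected gain of $X_3$ in every round is therefore at least

$$2^{-n-1}(1-Tp)-\tfrac12hTp .$$

For a suitable $s$ this is a positive constant. Then $\mathbf EX_3$ is unbounded, contradicting $W(3,h)<\infty$.

### 4.4 *The dichotomy*

Extra players may be left idle, so $W(N,h)$ is nondecreasing in $N$. Together, §§4.1–4.3 prove the following.

**Theorem 3.** *Let wp be as in §2.1, let $N\ge3$, and let $h>0$. Then $W(N,h)$ is finite if and only if wp has coarse exponential tails. In that case (EQ 13) holds for all $N\ge2$.*

*If (EQ 4) holds with $c=0$, in particular under Smith's hypotheses, then $W(N,h)\le CN^3h$ for all $N\ge2$ and $h\le2/\sup\mathrm{wp}'$. Here $C$ depends only on wp.*

**Remark.** For the normal distribution function (the Mosteller model, on which Elo based his system), $\ell$ grows quadratically. So $W(3,h)=\infty$ for every $h>0$, although the constant $\kappa$ in (EQ 1) is finite.

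## 5 Initial Ratings Are Forgotten

Call a calendar *connected* if the pairs that meet infinitely often form a connected graph on the players. Equivalently, the edge connectivity of the multigraph of games played tends to infinity. The quantity relevant to Smith's claim is

$$W_\infty(N,h)=\sup\ \limsup_{t\to\infty}\mathbf E|X(t)|^2 .$$

This supremum is over all strengths, all connected calendars, and all deterministic initial ratings with the correct sum.

**Theorem 4.** *Let $h<2/\sup\mathrm{wp}'$.*

*(a) Suppose wp has coarse exponential tails and the calendar is connected. Let $R^\circ$ be the ratings computed from the same results as $R$, but started at $S$. Then $|R(t)-R^\circ(t)|$ is nonincreasing and tends to $0$ almost surely.*

*(b) For every wp, $\ \frac14W(N,h)\le W_\infty(N,h)\le W(N,h)$. The left inequality holds even if only periodic calendars are allowed in $W_\infty$.*

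**Proof.** Put $z=R-R^\circ$. By the mean value theorem, a game between $i$ and $j$ moves the amount $w(z_i-z_j)$ from $z_i$ to $z_j$. Here $w=\frac h2\mathrm{wp}'(\zeta)$ for some $\zeta$ between $R_i-R_j$ and $R_i^\circ-R_j^\circ$. Thus $w$ is positive and bounded above by a constant less than 1. The game lowers $|z|^2$ by $2w(1-w)(z_i-z_j)^2$. So $|z|$ is nonincreasing, and summing over all games,

$$\sum w\,(z_i-z_j)^2<\infty. \tag{16}$$

(a) Each game multiplies $z$ by a doubly stochastic matrix. So for each $k$ the sum of the $k$ largest coordinates of $z$ is nonincreasing. These sums are bounded, so the sorted vector converges, and $z(t)$ has finitely many limit points. By (EQ 16) its steps tend to $0$. Hence $z(t)$ converges.

Suppose the limit is nonzero. Its coordinates sum to zero, so they differ for some pair $i,j$ that meets infinitely often. By (EQ 16), $w\to0$ along the games of this pair. Since $z$ is bounded and $\mathrm{wp}'$ is positive and continuous, $|R^\circ-S|\to\infty$ along those games.

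For each pair, the times of its games are deterministic. By Fatou's lemma and (EQ 13), divergence along them has probability zero. There are finitely many pairs, so (a) follows.

(b) The proof of (a) used the tail condition only through $W(N,h)<\infty$. So the right inequality follows by bounded convergence when $W(N,h)$ is finite, and it is trivial otherwise.

For the left inequality, take strengths and a block of $T$ games that produce expected squared error $A$ from a correct start. Follow the block by a round robin, and repeat forever. If a block begins at time $t$, compare $X$ with a copy $\tilde X$ that is reset to $0$ at time $t$. The distance between the two does not increase, so

$$|\tilde X(t+T)|\le|X(t+T)|+|X(t)| .$$

Taking $L^2$ norms and letting $t\to\infty$ gives $A\le4\limsup_t\mathbf E|X(t)|^2$. □

## 6 The Size of the Noise

In this section wp is regular. The letters $C$, $c_1$ and $h_0$ denote positive constants that depend only on wp and may change from line to line.

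### 6.1 *Upper bounds*

Fix $L>0$ such that

$$Lx-2\,\mathrm{wp}(x)+\log\mathrm{wp}'(x)\quad\text{is nondecreasing}. \tag{17}$$

By §2.2, $L=2L_0$ will do. For $\mathrm{wp}=\sigma$ one may take $L=1$, since the derivative is then $2(1-\sigma)^2$.

**Lemma 5.** *For every real $s$ and $0<u\le2$ there is $r\in[0,1]$ such that, for all $d$,*

$$G_{s,u}(d)\le1-r+r\exp\Big(\frac{Lvu}{2}\Big(1+\frac u{12}\Big)\Big)e^{-Ld}.$$

**Proof.** Regard $G=G_{s,u}$ as a function of $z=e^{-Ld}>0$. Then

$$\frac{dG}{dz}=\frac uL\,G\,\mathrm{wp}'(s+d)\,e^{Ld}.$$

By (EQ 17) and $u\le2$, this is nondecreasing in $d$. So $G$ is increasing and concave in $z$.

Define $d_*$ by $\mathrm{wp}(s+d_*)=u^{-1}\log(q+pe^u)$, a number in $(0,1)$. Then $G=1$ at $d=d_*$. The tangent line there gives

$$G\le1-r+r\,e^{Ld_*}z$$

for some $r>0$. Letting $z\to0$ and using $G>0$ shows that $r\le1$.

It remains to bound $d_*$. The quantity $\sigma(\alpha+y)$ is a concave function of $e^y$. So (EQ 11) and Jensen's inequality give

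$$\ell(s+d_*)-\ell(s)\le\log\frac{e^u-1}{u}=\frac u2+\log\frac{\sinh(u/2)}{u/2}\le\frac u2+\frac{u^2}{24}.$$

Since $\ell'\ge1/v$, we get $d_*\le\frac{vu}2(1+\frac u{12})$. □

Let $m\le2/(Lh)$ be a positive integer. By Lemma 5, we may apply Lemma 1 with $\log K=\frac12vL^2h(1+mLh/12)$. Writing $\mu=2Lm$, we obtain

$$\log\mathbf E\,e^{\pm\mu X_i(t)}\le\frac{vh}{4}\Big(1+\frac{\mu h}{24}\Big)(N-1)\Big(\frac{\mu^2}{2N}+L\mu\Big). \tag{18}$$

This holds whenever $X(0)=0$ and $\mu\le4/h$ is a positive multiple of $2L$. The term in $\mu^2$ corresponds to a variance of order $h$, and the term in $\mu$ to a bias of order $Nh$.

*Tail probabilities.* Let $x\ge1$. For $h\le h_0$, the number $\mu_0=\min(\sqrt{x/h},\,4/h)$ is at least $2L$. So some multiple $\mu$ of $2L$ lies in $[\mu_0/2,\mu_0]$. By (EQ 18) and Markov's inequality, $|X_i(t)|$ exceeds $x/\mu+Ch(\mu+N)$ with probability at most $2e^{-x}$. Thus

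$$\mathrm{Prob}\Big(|X_i(t)|>C\big(Nh+\sqrt{hx}+hx\big)\Big)\le2e^{-x}\qquad(x\ge1). \tag{19}$$

Integrating gives $W(N,h)\le C(Nh+N^3h^2)$.

*The leading constant.* Let $N^2h\to0$. Fix $y>0$, and choose multiples $\mu$ of $2L$ with $\mu\sqrt h\to y$. The right side of (EQ 18) is then $\frac18vy^2(1-1/N)+o(1)$. Since $\cosh z\ge1+z^2/2$,

$$\frac{\mathbf EX_i(t)^2}{h}\le\frac{2}{y^2}\Big(e^{vy^2(1-1/N)/8}-1\Big)+o(1),$$

uniformly in the strengths, the calendar and $t$. Summing over $i$ and then letting $y\to0$ gives

$$W(N,h)\le(1+o(1))\,\frac{(N-1)vh}{4}. \tag{20}$$

### 6.2 *Lower bounds*

Take $h\le h_0<2/\sup\mathrm{wp}'$.

*Two players.* If their strengths differ by $s$, the difference of their errors follows the Markov chain $d\leftarrow d+h[Y-\mathrm{wp}(s+d)]$. Started at $0$, its laws are tight by (EQ 19). The update is continuous, so a weak limit of their time averages is stationary. By Theorem 4(a), the chain converges to this law from every starting point.

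Let $\xi$ have the stationary law. By (EQ 19), $\mathbf E\xi^4=O(h^2)$. Put $\Delta=\mathrm{wp}(s+\xi)-p$. Stationarity of the first two moments says that

$$\mathbf E\Delta=0,\qquad 2\,\mathbf E(\xi\Delta)=h\,(pq+\mathbf E\Delta^2).$$

Since $\mathrm{wp}'$ is Lipschitz, $\Delta=\mathrm{wp}'(s)\xi+O(\xi^2)$. So for fixed $s$ and $h\to0$ we have $\mathbf E\xi=O(h)$ and

$$\mathrm{Var}\,\xi=\frac{pq}{2\,\mathrm{wp}'(s)}\,h+o(h). \tag{21}$$

If $\mathrm{wp}''(s)$ exists, then $\Delta=\mathrm{wp}'(s)\xi+\frac12\mathrm{wp}''(s)\xi^2+\xi^2\omega(\xi)$, where $\omega$ is bounded and tends to $0$ at $0$. By Cauchy–Schwarz, $\mathbf E\,\xi^2|\omega(\xi)|=o(h)$. Hence

$$\mathbf E\xi=-\frac{pq\,\mathrm{wp}''(s)}{4\,\mathrm{wp}'(s)^2}\,h+o(h). \tag{22}$$

*A ladder of players.* Take $S_i=is$. Let $g_i$ be the vector with $+1$ in place $i+1$, with $-1$ in place $i$, and with zeros elsewhere. Let $P_i=I-\frac12g_ig_i^T$, the orthogonal projection that averages these two coordinates.

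A series of games between $i$ and $i+1$ conserves $X_i+X_{i+1}$. As the length of the series tends to infinity, the law of the error after it converges to the law of

$$P_iX+\tfrac12\xi g_i, \tag{23}$$

where $X$ is the error before the series and $\xi$ is independent of $X$.

Consider the weak closure of the set of laws attainable from $X(0)=0$. The operation (EQ 23) is weakly continuous, so it maps this closure into itself. By Fatou's lemma, every law in the closure has $\mathbf E|X|^2\le W(N,h)$.

Let $\Pi$ be the orthogonal projection onto the zero-sum vectors. Let $x^*$ be the zero-sum vector whose consecutive differences $x^*_{i+1}-x^*_i$ all equal $\mathbf E\xi$. The operation (EQ 23) preserves the mean $x^*$. It also preserves the covariance $\frac12(\mathrm{Var}\,\xi)\Pi$, because $P_i\Pi P_i=\Pi-\frac12g_ig_i^T$. A deviation from this mean is multiplied by $P_i$, and a deviation from this covariance is multiplied by $P_i$ on both sides.

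The product $P_{N-1}\cdots P_1$ has norm less than 1 on the zero-sum vectors, since a vector whose length it preserves is fixed by every $P_i$. So if we start from $0$ and apply (EQ 23) for $i=1,\dots,N-1$ over and over, the mean and covariance converge to the values above. Therefore

$$W(N,h)\ge\frac{N-1}{2}\,\mathrm{Var}\,\xi+\frac{N(N^2-1)}{12}\,(\mathbf E\xi)^2. \tag{24}$$

Since $\mathrm{wp}'$ is Lipschitz and not constant, there is an $s$ at which $\mathrm{wp}''(s)$ exists and is nonzero. With this $s$, (EQ 21), (EQ 22) and (EQ 24) give $W(N,h)\ge c_1(Nh+N^3h^2)$ for all $N$ and all small $h$. Choosing instead an $s$ that nearly attains the supremum in (EQ 5) shows that (EQ 20) is sharp.

We have proved:

**Theorem 6.** *Let wp be regular. There are positive constants $c_1$, $C$ and $h_0$, depending only on wp, such that for all $N\ge2$ and $0<h\le h_0$,*

$$c_1(Nh+N^3h^2)\le W(N,h)\le C(Nh+N^3h^2).$$

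*For such $h$, and $X(0)=0$, the tail bound (EQ 19) holds for all strengths, calendars, times and players. As $N^2h\to0$,*

$$W(N,h)=(1+o(1))\,\frac{(N-1)vh}{4}.$$

## 7 Conclusions: What Becomes of the Convergence Claim

### 7.1 *The corrected statement*

**Theorem 7.** *Let wp obey Smith's hypotheses, and let $0<h<2/\max\mathrm{wp}'$. For any strengths, any connected calendar, and any initial ratings with $\sum R_i=\sum S_i$,*

$$\limsup_{t\to\infty}\ \mathbf E\sum_{i=1}^N(R_i(t)-S_i)^2\le CN^3h .$$

*If $\log\mathrm{wp}'$ is Lipschitz, the right side may be replaced by $C(Nh+N^3h^2)$. In that case, for $h\le h_0$,*

$$W_\infty(N,h)<\kappa N\sqrt h\ \text{ if }N\le c_1h^{-3/4},\qquad W_\infty(N,h)>\kappa N\sqrt h\ \text{ if }N\ge Ch^{-3/4}.$$

*The positive constants $c_1$, $C$ and $h_0$ depend only on wp.*

**Proof.** The first bound follows from Theorems 3 and 4. If $\log\mathrm{wp}'$ is Lipschitz, then wp is regular, because $\ell'$ is bounded below. The second bound then follows from Theorems 4 and 6 when $h$ is small, and from the first bound otherwise. For the last assertion, Theorems 4(b) and 6 show that $W_\infty(N,h)$ has order $Nh+N^3h^2$ for small $h$. Compare this with $\kappa N\sqrt h$, decreasing $h_0$ if necessary. □

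So for a fixed league and small $h$, Smith's bound holds in expectation, and $\sqrt h$ can be improved to $h$. For the logistic function and small $h$, no bound proportional to $N$ holds for all league sizes, even on periodic calendars.

### 7.2 *Remarks for the designer of a rating system*

Smith argued for exponential tails from models of how games are played. Theorem 3 gives a separate reason. Even when wp describes the game perfectly, coarse exponential tails are exactly what keeps the error bounded over all strengths and calendars. Our counterexamples use very large strength gaps and very long series of games, so they do not measure the size of the effect in an actual league.

The internet chess server studied in [Smit94, §7] had $h=64$ and $v=400/\ln10$. The leading term of Theorem 6 then corresponds to $\sqrt{vh/4}\approx52.7$ rating points per player. Smith measured 53.3, against his predictions of 28.8 and 39.7. That league is far outside the range where $N^2h$ is small, so this agreement is an observation and not a consequence of the theorem.

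We have not determined the best constant in front of $N^3h^2$.
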